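# HOW MANY NEURONS DOES RECURRENCE SAVE? LINEAR AND NEARLY LINEAR LOWER BOUNDS FOR SHALLOW SPIKING NETWORKS UNDER CONSTANT INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study integrate-and-fire networks with one hidden layer, constant input, zero initial potentials and reset to zero. In this setting, Nguyen, Datres, Araya and Kutyniok showed that a recurrent network of constant size can emit a spike train of length $T$ that takes about $T/\log T$ hidden neurons without recurrence. We determine how far this separation can be improved. If the non-recurrent network has output weights of polylogarithmic bit length, the largest possible separation is $\Theta(T)$. With arbitrary real weights, it lies between $T/(\log T)^{0.0431}$ and $T$ for large $T$. As in the earlier result, the weights of the recurrent network depend on $T$, while its size does not.

## 1 INTRODUCTION

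Spiking neural networks (SNNs) are attractive for temporal data because each neuron carries a state and communicates through sparse binary events. Even a feedforward SNN therefore has memory, and it is not obvious how much recurrent connections add.

Nguyen et al. (2026, Theorem E.1) give a quantitative answer for shallow integrate-and-fire networks that start at rest, reset to zero and receive a constant input. A recurrent SNN (RSNN) with three hidden neurons emits a spike train for which a *plain* SNN, one without recurrent connections, needs roughly one hidden neuron per prime up to $T$.

A stronger separation faces two obstacles. The primes have density zero, so a linear bound must also force neurons at composite times. Moreover, the hard spike train must come from boundedly many neurons, so it is not enough to count all $2^T$ targets. Appendix C discusses related work and the origins of our tools.

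Working in the same setting, we prove the following.

- **An optimal separation at finite precision.** An RSNN of constant size emits a spike train that requires $\Omega(T)$ plain hidden neurons if the output weights have $(\log T)^{O(1)}$ bits. Conversely, $T$ hidden neurons and logarithmically many bits suffice for every spike train.
- **A nearly optimal separation for real weights.** Without any precision assumption, the lower bound $T/\log T$ improves to $T/(\log T)^{0.0431}$.
- **A small example.** Two recurrent hidden neurons emit a train of period four whose plain width is $\Theta(T/\sqrt{\log T})$.

## 2 PROBLEM SETUP

### 2.1 SHALLOW INTEGRATE-AND-FIRE NETWORKS AS HYPOTHESIS SET

We adopt hypotheses (H1)–(H3) of Nguyen et al. (2026): no leak, a constant binary input $\boldsymbol s^0(t)=\boldsymbol x$, and zero biases and initial potentials. Layer $\ell=1$ is hidden, and layer $\ell=2$ is a single spiking output neuron. Starting from $\boldsymbol u^\ell(0)=\boldsymbol s^\ell(0)=\mathbf 0$, the dynamics are

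$$
\begin{cases}
\boldsymbol i^\ell(t)=\boldsymbol W^\ell \boldsymbol s^{\ell-1}(t)+\boldsymbol R^\ell \boldsymbol s^\ell(t-1),\\
\boldsymbol s^\ell(t)=H\big(\boldsymbol u^\ell(t-1)+\boldsymbol i^\ell(t)-\vartheta^\ell\mathbf 1\big),\\
\boldsymbol u^\ell(t)=\big(\boldsymbol u^\ell(t-1)+\boldsymbol i^\ell(t)\big)\odot\big(\mathbf 1-\boldsymbol s^\ell(t)\big).
\end{cases}\tag{1}
$$

Here $\vartheta^\ell>0$ and $H=\mathbb 1_{[0,\infty)}$. The network **emits** $y=(s^2(t))_{t\in[T]}$. It is **plain** if both recurrence matrices vanish.

Equation (14) of Nguyen et al. (2026) also subtracts the threshold from the potential of a silent neuron. Their proof of Theorem E.1 uses the standard rule (1), which we follow.

### 2.2 OUTPUTS OF SMALL RECURRENT NETWORKS AS TARGETS

**Definition 2.1 (Plain width).** *For $y\in\{0,1\}^T$, let $\mathrm{pw}(y)$ be the least number of hidden neurons in a plain network emitting $y$. For $B\in\mathbb N$, define $\mathrm{pw}_B(y)$ in the same way, but require the output weights and output threshold to be integers in $[-2^B,2^B]$, up to a common positive factor. The hidden weights are unrestricted in both cases.*

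**Definition 2.2 (Recurrence gap).** *Let $\Gamma(n,T)$ and $\Gamma_B(n,T)$ be the maxima of $\mathrm{pw}(y)$ and $\mathrm{pw}_B(y)$ over all $y\in\{0,1\}^T$ emitted by an RSNN with at most $n$ hidden neurons.*

In this notation, the earlier separation gives $\Gamma(3,T)\ge(1-o(1))\,T/\log T$.

## 3 THE RECURRENCE GAP

Our main result involves the constant
$$\theta:=1-\frac{1+\log\log4}{\log4}=0.04303\ldots$$

**Theorem 3.1 (Constant-size RSNNs vs. plain SNNs).** *In the model (1), there is an absolute constant $n_*$ with the following properties.*

1. *For every $A>1$ there is $c_A>0$ such that, for all sufficiently large $T$ and all integers $B$ with $\log_2T\le B\le(\log_2T)^A$,*
$$c_AT\le\Gamma_B(n_*,T)\le T.$$
2. *For every $\varepsilon>0$ and all sufficiently large $T$,*
$$\frac{T}{(\log T)^{\theta+\varepsilon}}\le\Gamma(n_*,T)\le T.$$

*The RSNNs giving the lower bounds have rational weights with $O(\log T)$ bits.*

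The proof is in Appendix D. Its starting point is that the output current of a plain network is a divisor sum $\sum_{d\mid t}a_d$. If $t=p_1\cdots p_k$ and $a_t=0$, every term of this sum misses one of the primes $p_j$. We construct a slowly varying pseudorandom spike train that is poorly correlated with the signs of all such sums.

The primes are eliminated one at a time by the Cauchy–Schwarz inequality. At finite precision, this works when $\log p_j$ grows faster than $2^j$. For a typical integer it grows like $e^j$, so a linear bound is within reach. For real weights, our argument needs growth faster than $4^j$. The exponent $\theta$ comes from counting the integers with this faster growth.

**Remark (Leaks and biases).** The lower bounds use the plain network only through Lemma D.1(1). They remain valid if that network has arbitrary leaks and biases, provided that in part 1 the output bias obeys the same precision requirement. The lemma does need constant input, zero initial potentials, reset to zero and a single hidden layer.

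## 4 THE BENEFIT OF TWO RECURRENT NEURONS

We have not optimized $n_*$, but a very small network already improves the earlier bound. Let $S_T^{\rm prime}$ be the target set of Nguyen et al. (2026). It consists of the trains with $y(1)=1$ and with $y(p-1)=1$, $y(p)=0$ for all odd primes $p\le T$.

**Proposition 4.1.** *In the model (1), the following hold.*

1. *Some $y\in S_T^{\rm prime}$ has $\mathrm{pw}(y)\le\pi(T)+1$.*
2. *Let $y(t)=0$ if and only if $t\equiv3\pmod4$. An RSNN with two hidden neurons and weights independent of $T$ emits $y$, and $\mathrm{pw}(y)=\Theta(T/\sqrt{\log T})$.*

By part 1, the earlier bound is sharp up to an additive constant as a statement about all of $S_T^{\rm prime}$. The proof is in Appendix E.

## 5 CONCLUSION

For shallow networks with the dynamics (1), replacing constantly many recurrent neurons can cost $\Theta(T)$ plain neurons at polylogarithmic output precision. Up to a constant factor, this is as much as any spike train can cost. For unrestricted real weights, a factor $(\log T)^{\theta+o(1)}$ remains between our bounds, and we do not know whether it can be removed.

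## A ROADMAP TO THE APPENDIX

- Section B fixes notation and lists the facts about primes that we use.
- Section C reviews related work.
- Section D proves Theorem 3.1. We analyze the two network classes (D.1), define the target (D.2), group integers into boxes (D.3), prove correlation bounds (D.4) and combine the results (D.5).
- Section E proves Proposition 4.1.

## B NOTATIONS

Logarithms are natural unless a base is shown, and $\operatorname{sgn}0:=1$. We write $\operatorname{avg}$ for a uniform average. The notation $f\ll g$ means $f=O(g)$, and $f\asymp g$ means $f=\Theta(g)$.

The letter $p$ denotes a prime and $\pi(x)$ counts the primes up to $x$. The Möbius and Liouville functions are $\mu$ and $\lambda$; the latter is completely multiplicative with $\lambda(p)=-1$. The numbers of divisors and of distinct prime factors of $m$ are $\tau(m)$ and $\omega(m)$.

We use the following standard facts (Montgomery & Vaughan, 2007):

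- the prime number theorem, $\pi(x)=\operatorname{li}(x)+O(xe^{-c\sqrt{\log x}})$ for some $c>0$;
- Mertens' estimates, $\sum_{p\le x}1/p=\log\log x+\text{const}+o(1)$ and $\sum_{p\le x}(\log p)/p=\log x+O(1)$;
- the divisor bound, $\tau(m)=m^{o(1)}$.

## C RELATED WORKS

**Expressivity of SNNs.** The closest result is Theorem E.1 of Nguyen et al. (2026), which builds on the model of Nguyen et al. (2025). We take two observations from its proof: plain hidden neurons are periodic, and an output spike erases the output potential.

In a different neuron model, Hundrieser et al. (2025) represent any pattern on $m$ input spikes by a deep feedforward network with $O(\sqrt m)$ neurons. They show by counting that some patterns need $\Omega(m/\log m)$ weights. Their hard patterns are not required to come from a small recurrent network.

**Threshold functions and communication.** The use of Möbius inversion to force nonzero coefficients parallels the argument for parity of Minsky & Papert (1969). Håstad & Goldmann (1991) and Nisan (1993) connect threshold circuits with multiparty communication. Lemma D.8 adapts the iterated Cauchy–Schwarz method of Babai et al. (1992), Chung & Tetali (1993) and Raz (2000) to coordinates of very different sizes. Nisan's protocol handles real weights at a cost that grows with the number of gates, which our smallest coordinates cannot absorb. Lemma D.9 provides a substitute whose cost does not depend on the sizes of the coordinates.

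**Other tools.** We use the small-bias generator of Alon et al. (1992) and the classical simulation of Turing machines by counters (Fischer et al., 1968). The sum (3) is an average over a multiplicative Følner set. The principle that $\log\log p_j\approx j$ for typical integers is due to Erdős; see Hall & Tenenbaum (1988). We prove the version we need in Lemma D.5.

## D PROOF OF RESULTS FROM SECTION 3

### D.1 AUXILIARY RESULTS

**Lemma D.1 (Plain networks and divisor sums).**

1. *Suppose a plain network with $n$ hidden neurons emits $y$, and $y(t)=1$ for all even $t$. Then there are reals $a_1,\dots,a_T$, with at most $n$ of $a_2,\dots,a_T$ nonzero, such that $f(t):=\sum_{d\mid t}a_d$ satisfies*
$$(2y(t)-1)f(t)>0\qquad\text{for all odd }t\le T.$$
*At output precision $B$, the $a_d$ can be chosen as integers with $\sum_d|a_d|\le(n+1)2^{B+2}$.*
2. *Every $y\in\{0,1\}^T$ is emitted by a plain network with one hidden neuron for each $d\le T$ such that $(\mu*y)(d):=\sum_{l\mid d}\mu(d/l)y(l)\ne0$. Its output threshold is $1$ and its output weights are integers in $[-T,T]$.*

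*Proof.* (1) A plain hidden neuron receives a constant current and returns to its initial state after each spike. So it is either silent or fires exactly at the multiples of some $d$. The output current $I(t)$ is therefore a divisor sum with at most $n$ terms.

Just before an odd time $t$ the output potential is zero, so $y(t)=H(I(t)-\vartheta^2)$. Take $f=I-\vartheta^2+\delta$ for a sufficiently small $\delta>0$, absorbing the constant into $a_1$. For integer parameters, take $f=2(I-\vartheta^2)+1$.

(2) Use the input $x=1$ and thresholds $1$. Give neuron $d$ input weight $1/d$ and output weight $(\mu*y)(d)$. By Möbius inversion, the output current is $y(t)\in\{0,1\}$. The output potential stays zero, and the network emits $y$. □

Part 2 proves both upper bounds of Theorem 3.1. Next we show that a constant number of recurrent neurons can run any small-space computation, as long as the output changes slowly.

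**Lemma D.2 (Slow computation with an RSNN).** *Let $\mathcal M$ be a Turing machine that reads two nonnegative integers in binary and returns a bit. There are constants $n_*,C$, depending only on $\mathcal M$, with the following property.*

*Let $L\ge1$ and $\sigma,I\le2^L$, and suppose $\mathcal M$ halts in space $L$ on $(\sigma,i)$ for all $i\in[I]$. For every even $D\ge2^{CL}$, some RSNN with $n_*$ hidden neurons emits a train with*
$$y(t)=1\ \text{ for even }t,\qquad y(t)=\mathcal M(\sigma,\lfloor t/D\rfloor)\ \text{ for odd }t\in[D,(I+1)D).$$
*Its weights are integer multiples of $1/D$ of absolute value at most $\sigma+C$.*

*Proof.* **Step 1: A counter program.** A counter machine has a finite control and finitely many counters. Its instructions are "increment" and "decrement if positive, otherwise report zero". It simulates a halting space-$L$ computation in $2^{O(L)}$ steps (Fischer et al., 1968). Indeed, each half of a tape can be stored as an integer of size $2^{O(L)}$, and each of the $2^{O(L)}$ moves requires only multiplications and divisions by constants.

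Our program stores $\sigma$ and an index $i$, initially $0$. In each round it increments $i$, computes $\mathcal M(\sigma,i)$ from copies of these counters, and clears its work counters. It then waits for a timer signal and copies the result to an output flag. For large $C$, each computation ends before the signal arrives.

**Step 2: The finite control.** Use the input $x=1$ and thresholds $1$. Neurons *one* and *even* have input weights $1$ and $1/2$, so they fire at all times and at even times, respectively.

A neuron whose current is always a nonnegative integer keeps potential zero and fires exactly when its current is positive. Hence one neuron can compute any disjunction of literals $s_j(t-1)$ and $x-s_j(t-1)$. Given such clause neurons $c$, a neuron with current
$$\sum_c\big(s_{\rm one}(t-1)-s_c(t-1)\big)$$
is silent at time $1$ and afterwards computes the disjunction of their negations. By disjunctive normal form, any fixed Boolean function of the spikes at time $t-2$ is thus available at time $t\ge2$, using constantly many neurons.

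Encode the control state, including commands and the output flag, by such neurons, and conjoin every function with the spike of *even*. The control is then silent at odd times, is in the all-zero state at time $2$, and makes one transition every two steps.

**Step 3: The counters.** A counter of value $c$ is a neuron with potential $-c$. It receives increment commands with weight $-1$ and decrement commands with weight $+1$. It fires exactly when it is decremented at value zero, and the reset then restores the value zero. A relay neuron repeats this spike, so the report appears two steps after the command.

**Step 4: Initialization and output.** Let one control neuron fire only at time $4$. It has weight $-\sigma$ onto the counter for $\sigma$, and weight $2/D$ onto a timer neuron whose input weight is $1/D$. We may assume $D\ge8$, so the timer fires exactly at the times $iD-2$.

The output flag therefore equals $\mathcal M(\sigma,i)$ at the even times in $[iD,(i+1)D)$. A relay repeats it at the following odd times. The output neuron computes the disjunction of this relay and *even*. □

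### D.2 THE TARGET SPIKE TRAIN

From now on $T$ is large. Set
$$q:=\Big\lceil\frac{\log T}{\log\log T}\Big\rceil,\qquad Q:=2^q=T^{o(1)},\qquad z:=\lfloor(\log T)^{1/10}\rfloor.$$
Let $D$ be the power of two in $[T/Q^3,2T/Q^3)$, and let $U:=DQ^2\in[T/Q,2T/Q)$. The **cell** of an integer $N$ is $\lfloor N/U\rfloor$. Define
$$S:=\Big\{\prod_{p\le z}p^{e_p}:0\le e_p<z\Big\},\qquad\Lambda:=\prod_{p\le z}p^z.$$
For every squarefree $l\le z$ we have $lS\subseteq[\Lambda]$. In particular $|S|\le\Lambda$. Also $\log\Lambda\ll(\log T)^{1/5}$, so $\Lambda=Q^{o(1)}$.

We use the powering generator of Alon et al. (1992). Choose a uniform **seed** $(\xi,\zeta)\in\mathbb F_{2^{3q}}^2$, identify the field with $\mathbb F_2^{3q}$, and put $F(c):=(-1)^{\langle\xi^c,\zeta\rangle}$ for $0\le c<Q^2$. For every nonempty set $\mathcal C$ of such indices,
$$0\le\mathbb E\prod_{c\in\mathcal C}F(c)=\mathbb P\Big(\sum_{c\in\mathcal C}\xi^c=0\Big)\le\frac1Q,\tag{2}$$
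because the polynomial has fewer than $Q^2$ roots. For $0\le t\le T$, define
$$Z(t):=|S|^{-1/2}\sum_{s\in S}\lambda(s)\,F\big(\lfloor ts/U\rfloor\big).\tag{3}$$
All indices here are at most $Q\Lambda<Q^2$.

Let $\sigma$ encode $q$, $z$, a defining polynomial of the field, and the seed. It has $O(q)$ bits. Given $\sigma$ and $i\le T/D\le Q^3$, one fixed Turing machine computes $\operatorname{sgn}Z(iD)$ in space $O(q)$: it enumerates $S$, evaluates $F(\lfloor is/Q^2\rfloor)$ and keeps a running sum. Since $D=T^{1-o(1)}$, Lemma D.2 applies. For every seed, it gives an RSNN with an absolute number $n_*$ of hidden neurons and $O(\log T)$-bit weights. Its output $y$ is our target.

Let $\mathcal E$ be the set of $t\le T$ such that $t<D$, or such that $ts$ and $D\lfloor t/D\rfloor s$ have different cells for some $s\in S$. For each $s$, the cell of $ts$ changes at most $Q\Lambda$ times as $t$ runs through $[0,T]$. Hence $|\mathcal E|\le D+DQ\Lambda^2\le T/Q$, and
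$$y(t)=1\ \text{ for even }t,\qquad2y(t)-1=\operatorname{sgn}Z(t)\ \text{ for odd }t\in[T]\setminus\mathcal E.\tag{4}$$

We record a spacing fact. If $N,N'\ge T/Q^{1/10}$ have the same cell, then
$$|N/N'-1|<2Q^{-9/10}.\tag{5}$$
This is impossible when $N/N'\ne1$ is a fraction with denominator at most $Q^{3/4}$.

The purpose of the sum over $S$ is that multiplication by a small prime nearly reverses the sign of $Z$.

**Lemma D.3 (Small prime factors).** *Let $m\le z$ be squarefree and $T/Q^{1/10}\le r\le T/m$. Put*
$$\operatorname{dev}(m,r):=\max_{l\mid m}|\lambda(l)Z(lr)-Z(r)|.$$
*Then, uniformly in $m$ and $r$,*
$$\mathbb EZ(r)^2=1+o(1),\qquad\mathbb E|Z(r)|\ge3^{-1/2}-o(1),\qquad\mathbb E\operatorname{dev}(m,r)=o(1).$$

*Proof.* By (5), the numbers $rs$ with $s\in[\Lambda]$ have distinct cells. By (2), the second and fourth moments of $Z(r)$ therefore differ by at most $\Lambda^2/Q$ from those of a normalized sum of independent signs. They are thus $1+o(1)$ and at most $3+o(1)$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$, which proves the second claim.

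The quantity $\lambda(l)Z(lr)$ is the sum defining $Z(r)$, taken over $lS$ in place of $S$. We have $|lS\cap S|=(1-1/z)^{\omega(l)}|S|$, so $|lS\,\triangle\,S|\le2\omega(l)|S|/z$. Applying (2) to each difference gives
$$\mathbb E\operatorname{dev}(m,r)^2\le\tau(m)\Big(\frac{2\omega(m)}z+\frac{4\Lambda}Q\Big)=o(1).\qquad\square$$

### D.3 BOXES OF INTEGERS

Fix constants $g\in[5/2,5]$ and $b_0\ge1$, and set $b:=b_0\log\log T$. Implied constants may depend on fixed parameters, but all estimates are uniform over the boxes defined below.

Let $I_\nu$ be the set of primes in $(e^{\sqrt\nu},e^{\sqrt{\nu+1}}]$. For large $\nu$, the prime number theorem gives
$$|I_\nu|\asymp e^{\sqrt\nu}/\nu.\tag{6}$$

**Definition D.4 (Boxes).** *A **box** is a product $P=P_1\times\dots\times P_k$, where $P_j=I_{\nu_j}$, $\nu_1<\dots<\nu_k$ and $\sqrt{\nu_j}\ge bg^j$ for all $j$. We identify $(p_1,\dots,p_k)$ with the integer $p_1\cdots p_k$, and we require $P\subseteq[T/(8\log T),T]$.*

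Distinct boxes are disjoint by unique factorization. All their primes are odd and exceed $z$. Every box satisfies
$$g^k\le\log T,\qquad2/|P_j|\le\exp(-bg^j/2).\tag{7}$$

**Lemma D.5 (Many integers lie in boxes).** *Fix $\alpha\in(0,1]$ with $\alpha\log g<1$, and let $T/\log T\le X\le T$. The boxes contained in $[X/8,X]$ cover at least*
$$X(\log T)^{-(1-\alpha+\alpha\log\alpha)-o(1)}$$
*integers. If $\alpha=1$, they cover $\gg X/b$ integers.*

*Proof.* Put $\gamma:=\alpha\log g$. Since $\gamma e^{1-\gamma}<1$, we can fix an integer $J\ge1$ with $\sum_{j>J}(\gamma e^{1-\gamma})^j<1/10$.

Select each prime in $(\exp(2bg^J),X^{1/30}]$ independently with probability $\alpha/(p+\alpha)$, and let $r'$ be the product of the selected primes. A given value $r'$ has probability $\alpha^{\omega(r')}/(r'\Pi)$, where
$$\Pi:=\prod_p(1+\alpha/p)\asymp(\log T/b)^\alpha$$
and the product runs over the same range. Call $r'$ good if it has the following four properties.

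1. *$r'\le X^{1/3}$.* Since $\mathbb E\log r'\le\frac1{30}\log X+O(1)$, this fails with probability at most $1/10+o(1)$.
2. *No two prime factors lie in the same $I_\nu$.* By (6), this fails with probability $\ll\sum_{\nu\ge b^2}\nu^{-2}=o(1)$.
3. *For each $j\le\omega(r')$, the $j$-th smallest prime factor exceeds $\exp(2bg^j)$.* This is automatic for $j\le J$. For $j>J$, the number $N_j$ of selected primes up to $\exp(2bg^j)$ has mean at most $\gamma j$, by Mertens' estimate. Hence $\mathbb P(N_j\ge j)\le\gamma^j\,\mathbb E\gamma^{-N_j}\le(\gamma e^{1-\gamma})^j$. The total failure probability is below $1/10$.
4. *$\omega(r')\ge\omega_0:=\alpha\log\log T-(\log\log T)^{2/3}$.* The mean of $\omega(r')$ is $\alpha\log\log T-O(\log b)$, and its variance is at most its mean. So this fails with probability $o(1)$.

Thus $r'$ is good with probability at least $1/2$, and
$$\sum_{r'\text{ good}}\frac1{r'}\ge\frac12\,\Pi\,\alpha^{-\omega_0}.$$
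For each good $r'$, there are $\gg X/(r'\log T)$ primes $p\in(X/(4r'),X/(2r')]$. These primes exceed $X^{1/2}$, so all the products $r=r'p$ are distinct. Their number is $\gg X\Pi\alpha^{-\omega_0}/\log T$, which gives both claimed counts.

It remains to place each $r$ in a box. Its prime factors $p_1<\dots<p_k$ lie in distinct sets $I_{\nu_j}$. They satisfy $\log p_j\ge2bg^j$, including for $j=k$, because $\log p_k\ge15\log p_{k-1}$. Hence $\sqrt{\nu_j}\ge bg^j$.

Within $I_{\nu_j}$, logarithms vary by at most $1/(2\sqrt{\nu_j})$. These variations sum to at most $1/b<\log2$. Therefore $\prod_jI_{\nu_j}\subseteq[r/2,2r]\subseteq[X/8,X]$. □

Now fix a box. Independently for each $i\in[k]$, choose a uniform ordered pair of **distinct** primes $p_{i,0},p_{i,1}\in P_i$. For $\eta\in\{0,1\}^k$, put $r_\eta:=\prod_ip_{i,\eta_i}$. For $0\le j\le k$, define
$$\Delta_j:=\prod_{\eta\in\{0,1\}^j\times\{0\}^{k-j}}Z(r_\eta).$$

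**Lemma D.6 (Moments on a box).** *With expectation over the seed and the primes, $\mathbb E\Delta_j^2\le2$ for all $j$, and $|\mathbb E\Delta_k|\le Q^{-1/(4k)}$.*

*Proof.* By (7) and $g\ge5/2$, we have $k\ll\log\log T$ and $2^k\le(\log T)^{0.76}$. Thus $2^k\log\Lambda\ll(\log T)^{0.96}$, and
$$\Lambda^{2^k}=Q^{o(1/k)}.\tag{8}$$

We first bound the probability of a *collision*, meaning that two of the numbers $r_\eta s$, with $\eta\in\{0,1\}^k$ and $s\in S$, share a cell. Fix $(\eta,s)\ne(\eta',s')$ and let $K:=\{i:\eta_i\ne\eta_i'\}$. By unique factorization,
$$\frac{r_\eta s}{r_{\eta'}s'}=\frac s{s'}\prod_{i\in K}\frac{p_{i,\eta_i}}{p_{i,\eta'_i}}\ne1.$$
If $\max P_i\le Q^{1/(2k)}$ for all $i\in K$, the denominator is at most $\Lambda Q^{1/2}\le Q^{3/4}$. Then (5) rules out a common cell.

Otherwise, pick $i\in K$ with $Y:=\max P_i>Q^{1/(2k)}$, and condition on all primes except $p_{i,\eta_i}$. By (5), a common cell confines this prime to an interval of length $O(YQ^{-9/10})$. Since $|P_i|\gg Y/\log^2T$, this has probability $\ll Q^{-1/(2k)}\log^2T$. A union bound over at most $4^k\Lambda^2$ pairs shows that a collision has probability at most $Q^{-1/(3k)}$.

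When a collision occurs, we use the trivial bounds $|\Delta_j|,\Delta_j^2\le\Lambda^{2^k}$. When none occurs, $\Delta_j$ is $N^{-1/2}$ times a signed sum of $N:=|S|^{2^j}\le\Lambda^{2^k}$ distinct, nonconstant, multilinear monomials in the values of $F$. By (2), its mean over the seed is at most $\sqrt N/Q$ in absolute value, and its second moment is at most $1+N/Q$. Both claims now follow from (8). □

### D.4 CORRELATION BOUNDS

Call a real function on $P_1\times\dots\times P_k$ **degenerate** if it is a sum $h_1+\dots+h_k$ in which $h_j$ does not depend on $p_j$. For $k=1$, this means that it is constant. We will show that $Z$ has small correlation with signs of degenerate functions, by way of the following class.

**Definition D.7 (Sequential functions).** *Let $M=(M_1,\dots,M_k)$ be positive integers. On $P_k$, the **$M$-sequential** functions are the complex constants of modulus at most $1$. For $j<k$, a function on $P_j\times\dots\times P_k$ is $M$-sequential if it has the form*
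$$\Psi(p,v)=\psi(v)\,\Psi_{\kappa(v),p}(v),\qquad p\in P_j,\quad v\in P_{j+1}\times\dots\times P_k,$$
*where $|\psi|\le1$, the map $\kappa$ takes at most $M_j$ values, and every $\Psi_{\kappa,p}$ is $M$-sequential. For a real function $G$ on $P_j\times\dots\times P_k$, put $\|G\|_M:=\sup_\Psi|\operatorname{avg}G\Psi|$.*

Three properties follow by induction on the number of coordinates.

- Sequential functions have modulus at most $1$.
- If $\Psi$ and $\Psi'$ are $M$-sequential, then $\Psi\overline{\Psi'}$ is $M^2$-sequential, where powers of $M$ are taken entrywise.
- If $h$ is degenerate, then $e^{\mathrm ih}$ is $(1,\dots,1)$-sequential.

**Lemma D.8 (Correlation with sequential functions).** *On every box and for every $M$,*
$$\mathbb E\|Z\|_M\le\sum_{j=1}^k(M_1\cdots M_j)^{1/2}\exp\Big(-\frac b2\Big(\frac g2\Big)^j\Big)+(M_1\cdots M_k)^{1/2}\,Q^{-1/(4k2^k)}.$$

*Proof.* Let $G$ be a real function on $P_j\times\dots\times P_k$ with $j<k$, and let $\Psi$ be $M$-sequential. By Cauchy–Schwarz,
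$$|\operatorname{avg}G\Psi|^2\le\sum_\kappa\operatorname{avg}_v\big|\operatorname{avg}_pG(p,v)\Psi_{\kappa,p}(v)\big|^2.$$
Expanding the square and separating the diagonal gives
$$\|G\|_M^2\le M_j\Big(\frac{\operatorname{avg}G^2}{|P_j|}+\operatorname{avg}_{p\ne p'}\|G(p,\cdot)G(p',\cdot)\|_{M^2}\Big).\tag{9}$$
For $j=k$, we have instead the identity
$$\|G\|_M^2=\frac{\operatorname{avg}G^2}{|P_k|}+\Big(1-\frac1{|P_k|}\Big)\operatorname{avg}_{p\ne p'}G(p)G(p').\tag{10}$$

Regard $\Delta_{j-1}$ as a function of $(p_{j,0},\dots,p_{k,0})$ that depends on the seed and on the first $j-1$ pairs. Set
$$c_j:=\mathbb E\|\Delta_{j-1}\|_{M^{2^{j-1}}}\quad(j\in[k]),\qquad c_{k+1}:=|\mathbb E\Delta_k|.$$
Then $c_1=\mathbb E\|Z\|_M$. Take expectations in (9) or (10), and apply Jensen's inequality and Lemma D.6. This yields
$$c_j^2\le M_j^{2^{j-1}}\big(2/|P_j|+c_{j+1}\big).$$
With $x_j:=c_j^{2^{1-j}}$, subadditivity of $x\mapsto x^{2^{-j}}$ gives
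$$x_j\le M_j^{1/2}\big((2/|P_j|)^{2^{-j}}+x_{j+1}\big).$$
Iterating this inequality, and using (7) and $c_{k+1}\le Q^{-1/(4k)}$, proves the claim. □

The next lemma deals with unrestricted real weights.

**Lemma D.9 (Signs are approximately sequential).** *Let $h$ be degenerate on a product of finite sets $P_1\times\dots\times P_k$. Let $L\in\mathbb N$ and $M_j:=(4L)^{2^{j-1}}$. Then some $\{\pm1\}$-valued $M$-sequential function differs from $\operatorname{sgn}h$ on at most a fraction $1/L$ of the points.*

*Proof.* We use induction on $k$, for all $L$ at once. For $k=1$, $h$ is constant.

For $k>1$, draw $2L$ independent uniform points $p^{(1)},\dots,p^{(2L)}\in P_1$. Given $v$, let $\kappa(v)$ index a sample point at which $h(\cdot,v)$ takes its smallest nonnegative sampled value. Put $\kappa(v):=0$ if all sampled values are negative. Define
$$\Phi_{0,p}:=-1,\qquad\Phi_{\kappa,p}(v):=\operatorname{sgn}\big(h(p,v)-h(p^{(\kappa)},v)\big)\quad(\kappa\ge1).$$
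Suppose $\Phi_{\kappa(v),p}(v)\ne\operatorname{sgn}h(p,v)$. Then $h(p,v)\ge0$, and no sampled value lies in $[0,h(p,v)]$. So among the $2L+1$ points $p,p^{(1)},\dots,p^{(2L)}$, only the first attains the smallest nonnegative value. For uniform $p$, exchangeability bounds the probability of this by $1/(2L+1)$. Fix a sample for which the fraction of erroneous pairs $(p,v)$ is at most $1/(2L)$.

The term $h_1$ cancels in $h(p,\cdot)-h(p^{(\kappa)},\cdot)$, so this difference is degenerate on $P_2\times\dots\times P_k$. Apply the induction hypothesis to it with $L':=4L^2$. Since $4L'=(4L)^2$, we obtain an $M$-sequential approximation $\Psi_{\kappa,p}$ of $\Phi_{\kappa,p}$.

Put $\Psi_{0,p}:=-1$ and $\Psi(p,v):=\Psi_{\kappa(v),p}(v)$. The map $\kappa$ takes at most $2L+1\le M_1$ values. By a union bound over $\kappa$, the total error is at most $1/(2L)+2L/L'=1/L$. □

**Corollary D.10 (Correlation with signs).** *For a box $P$, let $\rho(P):=\sup_h|\operatorname{avg}_{r\in P}Z(r)\operatorname{sgn}h(r)|$. Then $\mathbb E\rho(P)=o(1)$, uniformly in $P$, in each of the following cases.*

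1. *$g=5/2$, $b_0=2(A+1)$, $B\le(\log_2T)^A$, and $h$ ranges over the integer-valued degenerate functions with $|h|<N:=(T+1)2^{B+3}$.*
2. *$g\in(4,5]$, $b_0=1$, and $h$ ranges over all degenerate functions.*

*Proof.* (1) View $\operatorname{sgn}$ on $\{-N,\dots,N-1\}$ as a function on $\mathbb Z/2N\mathbb Z$. Its mean is zero. Summing a geometric series shows that its Fourier coefficient at frequency $j$ is $O(1/|j|)$ for $0<|j|\le N$. Hence $\operatorname{sgn}h$ is a linear combination of the functions $e^{\pi\mathrm ijh/N}$, with coefficients whose absolute values sum to $O(\log N)$. Lemma D.8 with $M=(1,\dots,1)$ gives
$$\mathbb E\rho(P)\ll(\log T)^A\Big(e^{-b/2}+e^{-(\log T)^{1/5}}\Big)=o(1).$$

(2) Fix $L$, and take $M$ from Lemma D.9. By Cauchy–Schwarz,
$$\rho(P)\le\|Z\|_M+2\big(\operatorname{avg}_PZ^2/L\big)^{1/2}.$$
Since $M_1\cdots M_j\le(4L)^{2^j}$ and $g>4$, Lemmas D.6 and D.8 give
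$$\mathbb E\rho(P)\le\sum_{j\ge1}(4Le^{-b})^{2^{j-1}}+\exp\Big(2^{k-1}\log(4L)-\frac{q\log2}{4k2^k}\Big)+\frac3{\sqrt L}.$$
The sum tends to zero because $b\to\infty$. The second term tends to zero because $4^k\le(\log T)^{\log4/\log g}$, where the exponent is less than $1$, while $q/k\gg\log T/(\log\log T)^2$. As $L$ was arbitrary, the claim follows. □

### D.5 PROOF OF THEOREM 3.1

The upper bounds follow from Lemma D.1(2). We prove the two lower bounds together, using the parameters of the corresponding case of Corollary D.10.

**Step 1: Choose the test times.** For part 1, let $\Omega$ be the set of pairs $(m,r)$ such that $m\le z$ is odd and squarefree and $r$ lies in a box contained in $[T/(8m),T/m]$. Since $\log(5/2)<1$, Lemma D.5 applies with $\alpha=1$ and gives
$$|\Omega|\gg\frac Tb\sum_m\frac1m\gg\frac{T\log z}b\gg_AT.\tag{11}$$

For part 2, use only $m=1$. The function $1-\alpha+\alpha\log\alpha$ equals $\theta$ at $\alpha=1/\log4$. We can therefore fix $g\in(4,5]$ and $\alpha<1/\log g$ for which its value is below $\theta+\varepsilon/2$. Lemma D.5 then gives
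$$|\Omega|\ge T/(\log T)^{\theta+\varepsilon/2}.\tag{12}$$

In both cases, all prime factors of $r$ exceed $z$. Hence $\gcd(m,r)=1$, and $(m,r)\mapsto mr$ is an injection from $\Omega$ into the odd integers in $(1,T]$.

**Step 2: Fix the seed.** Let $P(r)$ be the box containing $r$, and put
$$\Xi:=\operatorname{avg}_{(m,r)\in\Omega}\Big(|Z(r)|-\tfrac1{10}Z(r)^2-2\operatorname{dev}(m,r)-\rho(P(r))\Big).$$
By Lemma D.3 and Corollary D.10, $\mathbb E\,\Xi\ge3^{-1/2}-1/10-o(1)$. Fix a seed with $\Xi\ge2/5$. Let $y$ be the corresponding train from Subsection D.2, which an RSNN with $n_*$ hidden neurons emits.

**Step 3: Extract degenerate functions.** Suppose a plain network with $n$ hidden neurons emits $y$, with output precision $B$ in part 1. We may assume $n\le T$. Take $a_d$ and $f$ from Lemma D.1(1), and define
$$h_m(r):=\lambda(m)\sum_{d\mid r,\ d<r}a_{md}\qquad\text{for }(m,r)\in\Omega.$$
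Every proper divisor of $r=p_1\cdots p_k$ omits some $p_j$, so $h_m$ is degenerate on each box. In part 1, it is also integer-valued with $|h_m|<N$. For fixed $m$, the admissible $r$ form a disjoint union of boxes. Therefore
$$\operatorname{avg}_\Omega Z(r)\operatorname{sgn}h_m(r)\le\operatorname{avg}_\Omega\rho(P(r)).\tag{13}$$

**Step 4: A missing neuron forces agreement of signs.** Call $(m,r)$ **marked** if $a_{mr}\ne0$, or if $lr\in\mathcal E$ for some $l\mid m$. Since $\gcd(m,r)=1$, Möbius inversion gives
$$\sum_{l\mid m}\mu(m/l)f(lr)=\sum_{d\mid r}a_{md}.$$
As $m$ is squarefree, $\mu(m/l)=\lambda(m)\lambda(l)$. For an unmarked pair, we thus have
$$h_m(r)=\sum_{l\mid m}\lambda(l)f(lr).$$
By (4), each $f(lr)$ in this sum is nonzero and has sign $\operatorname{sgn}Z(lr)$. If $|Z(r)|>\operatorname{dev}(m,r)$, every $\lambda(l)Z(lr)$ is nonzero and has the sign of $Z(r)$. Then every term of the sum has that sign, and so does $h_m(r)$.

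Consequently, every pair in $\Omega$ satisfies
$$
\begin{aligned}
Z(r)\operatorname{sgn}h_m(r)&\ge|Z(r)|-2\operatorname{dev}(m,r)-2|Z(r)|\,\mathbb 1_{\rm marked}\\
&\ge|Z(r)|-2\operatorname{dev}(m,r)-\tfrac1{10}Z(r)^2-10\cdot\mathbb 1_{\rm marked}.
\end{aligned}
$$

**Step 5: Count the neurons.** Average this inequality over $\Omega$ and apply (13). The fraction of marked pairs is at least $\Xi/10\ge1/25$.

By the injectivity in Step 1, at most $n$ pairs have $a_{mr}\ne0$. At most $z^2|\mathcal E|\le z^2T/Q=o(|\Omega|)$ pairs are marked because of $\mathcal E$. Hence $n\ge|\Omega|/26$ for large $T$. Together with (11) and (12), this proves both lower bounds. □

## E PROOF OF RESULTS FROM SECTION 4

All networks constructed here use the input $x=1$ and thresholds $1$.

### E.1 PROOF OF PROPOSITION 4.1(1)

Take hidden neurons with period $1$ and with each prime period $p\le T$. Choose the output weights so that the output current is
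$$1+2T\cdot\mathbb 1_{2\mid t}-\#\{p>2:p\mid t\}.$$
The current is $1$ at $t=1$, lies in $[-T,0]$ at odd $t>1$, and is at least $T+1$ at even $t$. By induction, the output fires exactly at $t=1$ and at the even times. This train belongs to $S_T^{\rm prime}$. □

### E.2 PROOF OF PROPOSITION 4.1(2)

**The recurrent network.** A neuron with input weight $1/3$ and self-connection $-1/3$ fires exactly at the times $3,7,11,\dots$ A second neuron with input weight $1$ fires at all times. With output weights $-1$ and $1$, respectively, the network emits $y$.

**The lower bound.** Let $\mathcal D$ be the set of positive integers whose prime factors are all congruent to $3$ modulo $4$. Landau's theorem on integers composed of primes from given residue classes gives $|\mathcal D\cap[T]|\asymp T/\sqrt{\log T}$ (Landau, 1909).

Suppose a plain network with $n$ hidden neurons emits $y$, and take $a_d$ and $f$ from Lemma D.1(1). For $l\in\mathcal D\cap[T]$ we have $2y(l)-1=\lambda(l)$, so $\lambda(l)f(l)>0$. The set $\mathcal D$ is closed under taking divisors. For every $d\in\mathcal D\cap[T]$, Möbius inversion therefore yields
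$$\lambda(d)a_d=\sum_{l\mid d}\mu(d/l)^2\,\lambda(l)f(l)>0.$$
Hence $n\ge|\mathcal D\cap[T]|-1$.

**The upper bound.** Let $\chi$ be the nonprincipal character modulo $4$. Then $2y(t)=1+\mathbb 1_{2\mid t}+\chi(t)$, so
$$2(\mu*y)(d)=\mathbb 1_{d=1}+\mathbb 1_{d=2}+(\mu*\chi)(d).$$
The multiplicative function $\mu*\chi$ vanishes at $p^j$ for $p\equiv1\pmod4$ and $j\ge1$, and at $2^j$ for $j\ge2$. Thus $\mu*y$ is supported on $\mathcal D\cup2\mathcal D$. Lemma D.1(2) gives $\mathrm{pw}(y)\le2|\mathcal D\cap[T]|$. □
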